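# Ockham Efficiency Theorem for Randomized Experiments on Arbitrarily Ordered Units

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kelly and Mayo-Wilson proved that a passive observer cannot reduce her worst-case retractions by choosing theories at random. This paper treats the scientist who also chooses her experiments, and reaches the opposite verdict on randomization. Each unit receives one of finitely many treatments. The units are fixed in advance, in arbitrary order, and need not be a random sample. Each candidate law allows finitely many outcomes, each of which keeps recurring as a possibility. In this model a fair coin is a universally optimal design. It solves every problem that any design solves, and it comes arbitrarily close to the minimax expected number of retractions, which is an integer or infinite and is determined here. For problems with noiseless responses or finitely many response types, there are three further results. Simplicity has a linear programming characterization, efficiency requires Ockham's razor, and $O(\log\log n)$ coin flips suffice for $n$ experiments. That order is optimal for preassigned treatments. Finally, the noiseless problems that can be solved without coins are characterized. In one of them the coin needs no retractions, whereas deterministic methods need unboundedly many.

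## 1 Introduction

Since Fisher's field trials, experimenters have been taught two apparently unrelated rules. They should not posit effects before the evidence requires them, and they should let a coin decide which unit receives which treatment. Both rules are puzzling. The first favors simple theories although the truth may be complex. The second hands a decision to a device that knows nothing about the subject. How can either help one to find the truth?

The usual defenses of the coin concern a single trial. Randomization validates a significance test (Fisher 1935) and protects an estimate against unfavorable arrangements of the units (Wu 1981). Critics reply that, under any prior, some deterministic allocation does as well (see Kadane and Seidenfeld 1990; Worrall 2007). Information theorists have measured the value of randomness against an adversary who varies the channel, both for coding and for testing two hypotheses (Blackwell, Breiman, and Thomasian 1960; Modak et al. 2023). But these results do not concern open-ended inquiry, in which a conclusion may have to be withdrawn at any time.

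For the razor there is an account of such inquiry. The Ockham efficiency theorem says that, among methods that converge to the truth, those that prefer simple theories retract least. Kelly and Mayo-Wilson (2008) proved that randomized methods do no better. For independent, identically distributed data, they later showed how retractions can be forced (Kelly and Mayo-Wilson 2010). Dembo and Peres (1994) and Genin and Kelly (2017) studied which questions about such data are solvable, and Genin (2018) formulated a statistical version of the razor. In all of that work the scientist only observes. An experimenter must choose what to see, and she never learns how a unit would have responded to another treatment. So one may ask:

> If nothing guarantees that the units are a random sample, which way of choosing experiments and theories reaches the truth with the fewest retractions?

In the model of section 2, the answer is to assign treatments by a fair coin. No adaptive design solves more problems or has a lower worst-case retraction bound, up to an arbitrarily small $\varepsilon$ (Theorem 1). When responses are noiseless, or there are finitely many response types, an efficient method must also obey Ockham's razor (Theorem 2). The coin cannot in general be dispensed with (Theorem 3), although in those problems very few flips are needed (Theorem 4). Thus one criterion explains both rules.

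The model uses Neyman's potential outcomes, so treating one unit does not affect another. The loss is the number of retractions. Unlike Kelly and Mayo-Wilson, I do not compare their timing, and the methods constructed are not claimed to be fast.

Several tools are borrowed. The lower bounds extend Kelly and Mayo-Wilson's forcing argument by means of Hellinger sums, as in Kakutani (1948). The upper bound uses a descending counter, as is usual in learning theory (e.g., Luo and Schulte 2006). Theorem 4 uses almost independent sample spaces (Naor and Naor 1993), in the spirit of Ahlswede (1978).

## 2 Stochastic Experimental Inquiry

### 2.1 Types, Laws, and Worlds

Let $A$ be a finite set of *treatments* and $Y$ a countable set of *outcomes*. A *cell* is a pair $c=(a,y)$. A *type* is a finitely supported function $u:A\times Y\to[0,1]$ with $\sum_y u(a,y)=1$ for each $a$. A unit of type $u$ that receives treatment $a$ yields outcome $y$ with chance $u(a,y)$. A type is *noiseless* if its values are 0 and 1.

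A *law* is a non-empty set $S$ of types such that $\operatorname{supp}S$, the union of their supports, is finite. A *mixture* of $S$ is a finite convex combination of its members. An *$S$-world* is a sequence $(u_1,u_2,\dots)$ of members of $S$ such that

$$\sum_t u_t(c)=\infty\quad\text{for each }c\in\operatorname{supp}S .$$

Nothing else is assumed about the sequence. Frequencies need not converge, and a kind of response may appear arbitrarily late and arbitrarily rarely. Any finite sequence from $S$, followed by an $S$-world, is an $S$-world.

A *problem* is a set $K$ of laws together with a map $Q$ from $K$ into a countable set of *theories*. It is *tame* if, for each finite set $F$ of cells, the types in $\bigcup K$ have only finitely many restrictions to $F$. Every problem with noiseless types is tame, as is every problem with finitely many types. In a tame problem each law is finite.

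### 2.2 Stochastic Experimental Methods

A *history* is a finite sequence of cells. A *method* draws a *seed* from an arbitrary probability space, independently of the noise in the outcomes. At stage $n$ it chooses a treatment for unit $n$, observes the outcome, and gives an *answer*, which is a theory or '?'. Both choices are measurable functions of the seed and the history so far. The answer before any data is '?'.

A *fair-coin* method chooses each treatment uniformly from $A$, independently of what went before. A *preassigned* method lets its treatments depend only on the seed. A *deterministic* method ignores the seed.

A *past* is a pair $s=(e,D)$, where $e$ is a history and $D$ is a set of seeds, of positive probability, that choose the treatments in $e$ when shown the outcomes in $e$. The past is *visible* if $D$ consists of all such seeds that give specified answers along $e$.

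In a given world, the chance of the past is $P(D)\prod_t u_t(e_t)$. Hence the seed has conditional distribution $P(\cdot\mid D)$ in every world that allows the past. For a sequence $\mathbf q$ of types, let $P_{s,\mathbf q}$ be the distribution of what follows $s$ when the next units have types $q_1,q_2,\dots$.

### 2.3 Consistency and Retractions

A method is *consistent* if, for each $S\in K$ and each $S$-world, the chance that it answers $Q(S)$ at stage $n$ tends to 1. The problem is *solvable* if some method is consistent. A *retraction* occurs when a theory is followed by a different answer. For $\Gamma\subseteq K$, let $\rho(\mathcal M,\Gamma)$ be the supremum, over all worlds of laws in $\Gamma$, of the expected number of retractions of $\mathcal M$.

## 3 Empirical Simplicity

### 3.1 Estimates and Presentations

For types $p,q$, let $\mu(p)$ be the least positive value of $p$, and let

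$$H(p,q)=\max_a\Big(\sum_y\big(\sqrt{p(a,y)}-\sqrt{q(a,y)}\big)^2\Big)^{1/2}.$$

An *estimate* is a pair $(p,\delta)$, where $p$ is a type and $\delta>0$. A law *fits* the estimate if it has a mixture $q$ with

$$H(p,q)<\delta\sqrt{\mu(p)}.$$

For small $\delta$, this says that $q$ can hardly be told from $p$ in the time it takes for the rarest cell of $p$ to appear. Let $[p,\delta]$ be the set of laws in $K$ that fit.

A *presentation* of $S$ is a sequence of estimates $(p_i,\delta_i)$ that $S$ fits, with $\operatorname{supp}p_i=\operatorname{supp}S$ and $\delta_i\to0$. Every law has one. The *schedule* of a sequence of estimates is the sequence of types that repeats each $p_i$, in turn, $\lceil1/\mu(p_i)\rceil$ times.

### 3.2 Empirical Complexity

Let $\Gamma\subseteq K$, let $F$ be a finite set of cells, and let $T$ be an answer. Define recursively:

- $r(\Gamma,F,T)\ge0$ if and only if $\Gamma\ne\emptyset$.
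- $r(\Gamma,F,T)\ge k+1$ if and only if some $S'\in K$, with $Q(S')\neq T$ and $F\subseteq\operatorname{supp}S'$, has a presentation $(p_i,\delta_i)$ such that

$$r\Big(\Gamma\cap\bigcap_{i\le n}[p_i,\delta_i],\ \operatorname{supp}S',\ Q(S')\Big)\ge k\quad\text{for every }n .$$

By induction on $k$, the statement for $k+1$ implies the statement for $k$. Each statement is preserved when $\Gamma$ grows, $F$ shrinks, or $T$ is replaced by '?'. Let $r(\Gamma,F,T)$ be the supremum of the $k$ for which it holds, or $-1$ if $\Gamma$ is empty. The *empirical complexity* of a non-empty class is

$$c(\Gamma)=r(\Gamma,\emptyset,\text{?})-1\in\{0,1,2,\dots,\infty\}.$$

The definition mentions no method and no design.

**Passive observation.** Suppose that there is one treatment, the types are noiseless, and $Q$ is the identity. For $\delta\le1$, a law fits $(p,\delta)$ just when its support includes that of $p$. So $c(\{S\})$ is the number of steps in a longest path of proper inclusions in $K$ that ends in $S$. That is Kelly and Mayo-Wilson's complexity.

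**Factorial trials.** Let $A=\{-1,1\}^m$ and $\|\theta\|_1\le1/4$. Let $S_\theta$ contain every type with a binary outcome whose chance of success is $b+\theta\cdot a$, where $1/3\le b\le2/3$. So each patient has an arbitrary baseline $b$. Ask which coordinates of $\theta$ are non-zero. An initial segment of a presentation of $S_\theta$ confines the parameter to a neighborhood of $\theta$, and these neighborhoods shrink to $\theta$. Hence each further step of the recursion can, and must, add a non-zero coordinate. The class with at most $k\le m$ effects has complexity $k$.

### 3.3 Imitation

Say that $S$ *imitates* $S'$, and write $S'\preceq S$, if $S$ fits every estimate in some presentation of $S'$. This is the sense in which $S'$ is at least as simple as $S$. It implies $\operatorname{supp}S'\subseteq\operatorname{supp}S$. Let $\operatorname{cone}S$ be the set of non-negative linear combinations of members of $S$.

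**Proposition 1** *In a tame problem, $S'\preceq S$ if and only if, for each proper subset $G$ of $\operatorname{supp}S'$, there exist $x\in\operatorname{cone}S'$ and $z\in\operatorname{cone}S$ whose restrictions to the cells outside $G$ are equal and non-zero.*

The proof is in section 9. It shows that one need only start from $G=\emptyset$ and repeatedly add $\operatorname{supp}x$ to $G$. So imitation is decided by at most $|\operatorname{supp}S'|$ linear programs.

**The three-treatment problem.** Write a noiseless type as the string of its outcomes under three treatments. Ask which of these laws is true:

$$S^{\circ}=\{000,\,111\},\qquad S^{\bullet}=\{000,\,110,\,011\}.$$

They have the same support. On the three cells with outcome 1, the first cone satisfies $x_1=x_2=x_3$ and the second satisfies $x_2=x_1+x_3$. Taking $G$ to be the cells with outcome 0 shows that neither law imitates the other.

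### 3.4 Reports

A *reporting procedure* cuts the data into consecutive blocks. Let $F$ be the set of cells seen when a block begins. If a new cell appears, the block ends without result. Otherwise it may end with a *report*, which is a subset of $K$, said to be *based on* $F$. No report is issued unless $F$ contains a cell for each treatment. A report is *false* if it omits the true law. The procedure has *level* $\eta$ if, for each $S\in K$ and each $S$-world:

- **(R1)** Almost surely there are infinitely many reports, and all but finitely many are based on $\operatorname{supp}S$.
- **(R2)** Given everything before block $j$, the chance that it ends in a false report is at most $\eta2^{-j}$.

Then the expected number of false reports is at most $\eta$, so almost surely there are only finitely many. Such procedures are constructed in section 7.

## 4 General Efficiency Theorem

**Theorem 1 (Optimality of the Fair Coin)** *Let $(K,Q)$ be any solvable problem.*

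1. *Some fair-coin method, whose answers are determined by the history, converges to the truth almost surely in every world.*
2. *Every consistent method $\mathcal M$ satisfies $\rho(\mathcal M,\Gamma)\ge c(\Gamma)$, for each non-empty $\Gamma\subseteq K$.*
3. *For any non-empty $\Gamma_1,\dots,\Gamma_m\subseteq K$ and $\varepsilon>0$, some method as in statement 1 satisfies $\rho(\mathcal M,\Gamma_i)\le c(\Gamma_i)+\varepsilon$ for every $i$.*

*Thus the minimax expected number of retractions over $\Gamma$ is exactly $c(\Gamma)$.*

**Proof of 1.** Let $\mathcal M$ be consistent. Assign treatments by the fair coin and run the reporting procedure of proposition 2, whose reports have the form $[p,2^{-j}]$. After each report, form the schedule of the estimates reported so far. Compute the chances of the answers that $\mathcal M$ would give at the end of that schedule, if it chose its own treatments. Give the answer whose chance exceeds $1/2$, or '?' if there is none.

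In an $S$-world, almost surely, the estimates from some point on form a presentation of $S$ with square-summable tolerances. The earlier estimates lead to finitely many pasts, all with cells in $\operatorname{supp}S$. By proposition 4, applied to each of these pasts, the computed chance of $Q(S)$ tends to 1.

**Proof of 2.** Suppose that $r(\Gamma,\emptyset,\text{?})\ge k$, and let $\eta>0$. Proposition 5 provides $S\in\Gamma$ and a finite sequence of mixtures of $S$ along which $\mathcal M$ retracts at least $k-1$ times with chance at least $1-\eta$. Draw a type independently from each mixture. By averaging, some finite sequence from $S$ has the same property. Extend it to an $S$-world. Then $\rho(\mathcal M,\Gamma)\ge(k-1)(1-\eta)$.

**Proof of 3.** Classes of infinite complexity impose no requirement. Consider first a single $\Gamma$ with $r_0=c(\Gamma)+1$ finite. We filter the answers of a method as in statement 1, called the *input*, using the reports of proposition 2 at level $\eta$.

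The filter keeps a class $\Delta$, an answer $T$, and a counter $k$, initially $\Gamma$, '?', and $r_0$. At a report $R$ based on $F$, it does the following.

- It replaces $\Delta$ by $\Delta\cap R$.
- If the input's answer is a theory $T'\neq T$ and $r(\Delta,F,T')<k$, it adopts $T'$ and sets $k=r(\Delta,F,T')$.
- If now $k=-1$, it *resets* $\Delta$ to $\Gamma$ and $k$ to $r_0$.

At the start, and just after each adoption and any accompanying reset, $k\ge0$ and $r(\Delta,F,T)\le k$.

The filter converges almost surely in each $S$-world, whether or not $S\in\Gamma$. For once the input has converged, the filter can adopt only $Q(S)$. Suppose that its final answer is $T\neq Q(S)$, and let $\Delta,F,k$ be the values just after its last adoption, or at the start. A tail of the subsequent estimates is a presentation of $S$. Since $r(\Delta,F,T)\ge k+1$ fails, finitely many of them cut $\Delta$ down to a class $\Delta'$ with $r(\Delta',\operatorname{supp}S,Q(S))<k$. By monotonicity the filter eventually adopts $Q(S)$, a contradiction.

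Now let $S\in\Gamma$. Between resets the counter decreases at each adoption. A reset requires $\Delta=\emptyset$, and hence a false report since the previous reset. So if there are $Z$ false reports, there are at most $r_0+(r_0+1)Z$ adoptions. The first adoption is not a retraction. Therefore

$$\rho(\mathcal M,\Gamma)\le c(\Gamma)+(r_0+1)\eta .$$

For several classes, apply the filters in succession. A filter adopts only its input's current theory, so it never retracts more often than its input does. $\square$

## 5 Ockham Efficiency Theorem for Tame Problems

In tame problems a single method is efficient for every law, after every past, and for every way of pricing retractions.

A *price* $\lambda$ assigns to each theory a cost in $[0,1]$, which is paid whenever the theory is retracted. An *$S$-chain above $F$* is a sequence $S_0,\dots,S_k=S$ in $K$ such that each $S_i\preceq S$ and

$$F\subseteq\operatorname{supp}S_0\subseteq\dots\subseteq\operatorname{supp}S_k .$$

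Let $V_\lambda(S,F,T)$ be the supremum, over these chains, of the cost of the answer sequence $T,Q(S_0),\dots,Q(S_k)$.

Each of the following conditions is to hold given every visible past, with cells $F$ and last answer $T$, in every $S$-world that allows that past, for every $S\in K$.

- A consistent method is *$\varepsilon$-efficient* if its expected further cost is at most $V_\lambda(S,F,T)+\varepsilon$, for every price $\lambda$.
- It is *$\varepsilon$-Ockham* if, with chance at least $1-\varepsilon$, every theory that it newly adopts is $Q(S')$ for some $S'\preceq S$ with $F\subseteq\operatorname{supp}S'$.
- It is *$\varepsilon$-stalwart* if, whenever $T=Q(S')$ for all such $S'$, it keeps $T$ forever with chance at least $1-\varepsilon$.

**Theorem 2 (Ockham Efficiency)** *A tame problem is solvable if and only if*

$$S'\preceq S\ \text{ and }\ \operatorname{supp}S'=\operatorname{supp}S\quad\text{imply}\quad Q(S')=Q(S).\tag{$*$}$$

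*In that case:*

1. *No consistent method improves on $V$. Given any visible past with cells $F\subseteq\operatorname{supp}S$ and last answer $T$, its worst-case expected further cost over $S$-worlds is at least $V_\lambda(S,F,T)$.*
2. *For each $\varepsilon>0$, some fair-coin method is $\varepsilon$-efficient.*
3. *Every $\varepsilon$-efficient method, whatever its design, is $\varepsilon$-Ockham and $\varepsilon$-stalwart.*

**Proof.** Suppose that $S'\preceq S$ and that the supports agree. Then the two laws have a common presentation, which can be thinned so that its tolerances are square-summable. By proposition 4, a consistent method converges in probability on its schedule both to $Q(S')$ and to $Q(S)$. So $(*)$ is necessary. Its sufficiency follows from the proof of 2.

**Proof of 1.** Take an $S$-chain above $F$, and delete each term whose theory repeats the preceding answer. The remaining terms witness the recursion for $r(\{S\},F,T)$, because $S$ fits a whole presentation of each. By proposition 5, some finite sequence of mixtures of $S$ makes the method produce their theories in order, with chance as near 1 as desired. Begin with types from $S$ that allow the past, and complete the world as in the proof of Theorem 1(2). An answer sequence costs at least as much as any of its subsequences, so the bound follows.

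**Proof of 2.** Let $\eta\le\min(1,\varepsilon/4)$ be a power of $1/2$. Run the procedure of proposition 3 at level $\eta$. At each report $R$, based on $F'$, toss fresh coins and *heed* the report with chance $\eta$. If it is heeded and contains a law $S'$ with support $F'$, adopt $Q(S')$ for one such $S'$. Otherwise keep the current answer.

Proposition 3 guarantees that $S'\preceq S$ whenever $R$ contains the true law $S$. Almost surely, infinitely many reports are heeded, and eventually all of them are true and based on $\operatorname{supp}S$. By $(*)$, the method converges to $Q(S)$.

Condition on a visible past. At most one block is in progress, and its report is heeded with chance $\eta$. Later blocks yield at most $\eta$ false reports in expectation. So the expected number of further reports that are both heeded and false is at most $2\eta$.

The laws chosen at true reports are imitated by $S$ and have increasing supports that include $F$. Any finite initial segment of them, followed by $S$, is an $S$-chain above $F$. So their theories, preceded by $T$, cost at most $V_\lambda(S,F,T)$. Inserting one more answer into a sequence adds at most 2 to its cost. Hence the expected excess is at most $4\eta\le\varepsilon$.

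**Proof of 3.** Let $\lambda$ be 1 on the theories that the Ockham condition prohibits, and 0 elsewhere. These theories are false, so a consistent method almost surely retracts them whenever it holds them. The bound $V_\lambda(S,F,T)$ is 1 if $T$ is prohibited and 0 otherwise, which pays only for retracting $T$. Every new adoption of a prohibited theory costs 1 more, so the chance that one occurs is at most $\varepsilon$.

Under the hypothesis of stalwartness, $V_\lambda(S,F,T)=0$ for $\lambda\equiv1$. So the chance of a retraction is at most $\varepsilon$. $\square$

The bound $V$ can be infinite in a solvable problem with three laws and one treatment. Let the first law contain only a coin of bias $1/3$, and the second only a coin of bias $2/3$. Let the third contain both coins and a type with a new outcome. It can imitate the first two alternately as often as it likes, and a consistent method must follow it each time.

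## 6 The Need for Coins

For a set $F$ of cells, let $F(a)=\{y:(a,y)\in F\}$. Say that treatment $a$ is *decisive at $F$* if $Q$ is constant on the laws $S\in K$ that satisfy

$$F\subseteq\operatorname{supp}S\quad\text{and}\quad(\operatorname{supp}S)(a)=F(a).\tag{$\dagger$}$$

**Theorem 3 (Deterministic Experiments)**

1. *A problem with noiseless types has a consistent deterministic method if and only if, at each finite $F$, some treatment is decisive.*
2. *There is such a problem, with two treatments, that a fair-coin method solves without ever retracting, although every consistent deterministic method has $\rho(\mathcal M,K)=\infty$.*
3. *The three-treatment problem has complexity 0, but no deterministic method solves it. Moreover, no fair-coin method whose answers are determined by the history is $\varepsilon$-efficient for it when $\varepsilon<1/3$.*

So the extra coins in the proof of Theorem 2 are needed. To be efficient after every past, a fair-coin experimenter may have to randomize her choice of theory as well.

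**Proof of 1.** Suppose that decisive treatments exist. When $F$ is the set of cells seen, repeat a treatment $a$ that is decisive at $F$. Answer with the common theory of the laws satisfying $(\dagger)$, or '?' if there are none. Eventually $F$ stops growing, and $a$ is repeated forever. Every outcome that the true law allows under $a$ is then seen, so the true law satisfies $(\dagger)$.

Conversely, let $F$ be finite, with every $F(a)$ non-empty. After any history with cells in $F$, let nature answer each treatment $a$ by cycling through $F(a)$. A deterministic method uses some $a$ infinitely often.

The resulting infinite history arises in an $S$-world for *every* $S$ satisfying $(\dagger)$ for that $a$. Indeed, at each stage one can choose a type in $S$ that yields the observed cell. At the stages with cell $(a,y)$, cycle through all the types in $S$ that yield it. Then every type in $S$ recurs.

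So a consistent method requires $a$ to be decisive at $F$. If instead some $F(a)$ is empty, then $a$ is vacuously decisive.

**Proof of 2.** For $0\le i\le m$, let $S_{m,i}$ contain all noiseless types whose first outcome is in $\{m\}\times\{0,\dots,i\}$ and whose second is in $\{m\}\times\{0,\dots,m-i\}$. Ask which law is true. The first treatment is always decisive. The supports are pairwise incomparable, so a fair-coin method can wait until the cells seen form the support of a law, which must be the true one.

Fix $m$ and a consistent deterministic method. Start with $i=j=0$. While $i+j<m$, let nature cycle, as above, through the outcomes $\{m\}\times\{0,\dots,i\}$ for the first treatment and $\{m\}\times\{0,\dots,j\}$ for the second. If the method would use the first treatment infinitely often, it eventually answers $S_{m,i}$, and nature then increases $i$. Otherwise it eventually answers $S_{m,m-j}$, and nature increases $j$. When $i+j=m$, continue in a world of $S_{m,i}$. The method produces $m+1$ distinct theories.

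**Proof of 3.** Neither law imitates the other, so Theorems 1 and 2 give $c(K)=0$ and $V_\lambda(S,F,\text{?})=0$. No treatment is decisive at the common support, so no deterministic method is consistent.

For a consistent fair-coin method whose answers are determined by the history, take a shortest history at which it gives a theory. Some world of the *other* law allows that history. Given all but its last cell, the method gives the false theory with chance $1/3$, and must later retract it. $\square$

**Theorem 4 (The Amount of Randomness Required)**

1. *Each solvable tame problem has, for each $\varepsilon>0$, an $\varepsilon$-efficient preassigned method that uses $O(\log\log n)$ fair bits in its first $n$ stages.*
2. *Suppose that a consistent preassigned method for the three-treatment problem determines its first $n$ treatments from $b(n)$ fair bits. Then $b(n)\ge\log_2\log_2n-O(1)$.*

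**Proof of 1.** Let epoch $i$ end at stage $n_i=2^{2^{2^i}}$. Draw $2^b$ allocation lists for that epoch, independently and uniformly. There are at most $(n_i|A|+1)^i$ patterns of treatments on at most $i$ stages. By Hoeffding's inequality, the frequency of a given pattern among the lists misses its expectation by more than $|A|^{-i}/i$ with chance at most $2\exp(-2^{b+1}|A|^{-2i}/i^2)$. So for some $b=2^i+O(i)$ there is a collection of lists in which no pattern misses by that much.

Fix such a collection for each epoch, and select one list from it with $b$ fresh bits. This design satisfies the hypothesis of proposition 3, so the proof of Theorem 2(2) applies.

Each block that yields a report contains the start of an epoch, so there are at most $i$ reports by the end of epoch $i$. Counting the bits used to heed them, the total is $O(2^i)$. Finally, $\log_2\log_2n>2^{i-1}$ throughout epoch $i\ge2$.

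**Proof of 2.** The treatment at each stage $t\le n$ is one of $3^{2^{b(n)}}$ functions of the bits. It suffices to show that $n/3^{2^{b(n)}}$ is bounded. Suppose not, and put $m_k=2^{k+1}$ for $k\ge1$. Then there are disjoint sets $I_k$ of $2^{m_k}$ stages such that, for every seed, all stages in $I_k$ receive the same treatment.

Independently for each $k$, draw $J$ uniformly from $\{1,\dots,m_k\}$. Given $J$, fill the stages of $I_k$ independently.

- For $S^\circ$, use $111$ with chance $2^{-J}$.
- For $S^\bullet$, use $110$ and $011$ with chance $2^{-J}$ each.

Use $000$ at all remaining stages. Almost surely each type recurs, so these are random worlds of the respective laws.

If $I_k$ receives the first or third treatment, its outcomes have the same distribution in both cases. If it receives the second, the rates of response are $2^{-J}$ and $2^{-(J-1)}$, so the distributions differ by at most $1/m_k$ in total variation. For every seed, the distributions of all the data therefore differ by at most $\sum_k1/m_k=1/2$. That contradicts consistency. $\square$

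## 7 Upper Loss Bounds

The upper bounds above rest on two reporting procedures. The difficulty for the first is that a block must last until the rarest cell has appeared often. That may take arbitrarily long, and the error in the common cells must be bounded independently of the delay.

**Proposition 2** *For every problem and every $\eta>0$, the fair coin admits a reporting procedure of level $\eta$ in which a report from block $j$, based on $F$, has the form $[p,2^{-j}]$ with $\operatorname{supp}p=F$.*

**Proof.** Unless a new cell intervenes, end block $j$ when each cell of $F$ has occurred $N$ times within it. The number $N$ will depend only on $j,\eta,|F|,|A|$. Let $p(a,\cdot)$ be the empirical distribution of outcomes under $a$ in the block.

In a fixed $S$-world, the cells at different stages are independent, with chances $\pi_t(c)=u_t(c)/|A|$. By the Borel–Cantelli lemma, every cell of $\operatorname{supp}S$ occurs infinitely often. This gives (R1).

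For (R2), count time from the start of the block and merge the cells outside $F$ into one cell. Let $I_t(c)$ indicate that $c$ occurs at stage $t$, and put

$$X_n(c)=\sum_{t\le n}I_t(c),\qquad \Lambda_n(c)=\sum_{t\le n}\pi_t(c),\qquad D_n=\big\|\sqrt{X_n}-\sqrt{\Lambda_n}\big\|_2 .$$

For $c\in F$, let $\tau$ be the time of the $N$th occurrence of $c$, whether or not the block has ended. Optional stopping gives $\mathsf E\,\Lambda_\tau(c)=N$. Hence, for any constants $r_t\in[0,1]$, the stopped martingale $\sum_{t\le\tau}r_t(\pi_t(c)-I_t(c))$ has second moment at most $N$. Its expected absolute value is therefore at most $\sqrt N$. Taking $r_t=1$ and using $(\sqrt x-\sqrt z)^2\le|x-z|$, the cell $c$ contributes at most $\sqrt N$ to $\mathsf E D_\tau^2$.

For another cell $c'$, take $r_t=\pi_t(c')/(1-\pi_t(c))$, with $0/0=0$. Condition on the whole process $(I_t(c))_t$, which determines $\tau$. Then $X_\tau(c')$ is a sum of independent indicators, with mean

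$$L=\sum_{t\le\tau}r_t(1-I_t(c))$$

and variance at most $L$. Thus $\mathsf E(\sqrt{X_\tau(c')}-\sqrt L)^2\le1$. Also, $L-\Lambda_\tau(c')$ is the stopped martingale above. So $c'$ contributes at most $2+2\sqrt N\le4\sqrt N$.

If the block yields a report, its length $n$ is one of these $|F|$ stopping times. Therefore

$$\mathsf E\big[D_n^2;\ \text{a report is issued}\big]\le4|F|(|F|+1)\sqrt N .$$

On that event the merged cell has count zero, so undoing the merger leaves $D_n$ unchanged. Let $q$ be the average of the block's types, which is a mixture of $S$. Then $\Lambda_n=nq/|A|$, and proposition 7 gives $H(p,q)^2\le4|A|D_n^2/n$. Moreover, $\mu(p)\ge N/n$. By Markov's inequality, the chance of a false report is at most

$$16\cdot4^j|A|\,|F|(|F|+1)/\sqrt N .$$

Choose $N$ to make this at most $\eta2^{-j}$. $\square$

**Proposition 3** *Let the problem be tame, and divide time into finite epochs. Suppose that treatments are preassigned independently across epochs, and that any $i$ or fewer treatments in epoch $i$ are jointly within $1/i$ of uniform in total variation. Then for each $\eta>0$ there is a reporting procedure of level $\eta$ with this property: if a report based on $F$ contains $S$ and $S'$, and $\operatorname{supp}S'=F$, then $S'\preceq S$.*

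The fair coin satisfies the hypothesis.

**Proof.** Consider block $j$, and merge the cells outside $F$ into one cell $*$. For a proper subset $G$ of $F$, let $u^G$ be the vector of chances that a unit of type $u$ gives to the cells of $(F\setminus G)\cup\{*\}$ under a uniform treatment.

By tameness there are finitely many such vectors. So each non-zero one has total mass at least some $\gamma>0$. Let $C_G(S)$ be the set of probability vectors in the cone generated by $\{u^G:u\in S\}$. These sets are compact, convex, and finite in number. Choose $\delta>0$ so that, for each $G$, any two of them that are disjoint are more than $2\delta$ apart.

The *$G$-observation* of an epoch is its first cell outside $G$, if there is one. Call a unit *active* if $u^G\ne0$. An epoch without active units has no $G$-observation. Suppose that epoch $i$ has active units. Under independent uniform treatments, the chances of the possible $G$-observations form a non-negative combination of the $u_t^G$, of total mass at least $\gamma$. So, given that there is an observation, its distribution lies in $C_G(S)$.

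Couple the actual treatments of the first $i$ active units, or all of them if there are fewer, with uniform treatments. The two observations then differ with chance at most $1/i+(1-\gamma)^i$. Hence, for all $i$ beyond a bound depending only on $F$, there is an observation with chance at least $\gamma/2$, and its conditional distribution is within $\delta/2$ of $C_G(S)$.

Let the block ignore its data until such a late epoch begins, and then collect the first $N$ $G$-observations for each $G$. Report the laws $S'$ such that, for every $G$, the empirical distribution is within $\delta$ of $C_G(S')$.

To bound the chance of a false report, imagine that collection continues even if a new cell appears. For each $G$, given which epochs have $G$-observations, those observations are independent. Convexity and Chebyshev's inequality now give (R2), for $N$ large in terms of $F,j,\eta$.

Since $S$ is finite, each cell of $\operatorname{supp}S$ has a chance bounded away from zero of appearing in each of infinitely many independent epochs. This gives (R1).

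Finally, let a report contain $S$ and $S'$, with $\operatorname{supp}S'=F$. For each $G$, the sets $C_G(S)$ and $C_G(S')$ are within $2\delta$ of each other, so they meet. A common point gives no mass to $*$. By proposition 1, $S'\preceq S$. $\square$

## 8 Lower Loss Bounds

The first proposition says that a consistent method treats a presentation of $S$ as it would treat a world of $S$, however it chooses its experiments.

**Proposition 4** *Let the method be consistent. Let $\mathbf p$ be the schedule of a presentation $(p_i,\delta_i)$ of $S\in K$ with $\sum\delta_i^2<\infty$, and let $s$ be a past with cells in $\operatorname{supp}S$. Then under $P_{s,\mathbf p}$ the chance of the answer $Q(S)$ tends to 1.*

**Proof.** Choose mixtures $q_i$ of $S$ that witness the fit, and let $n_i=\lceil1/\mu(p_i)\rceil$. Then

$$n_iH(p_i,q_i)^2\le2\delta_i^2.\tag{1}$$

Once $\delta_i\le1/2$, we also have $n_iq_i(c)\ge1/4$ for every $c\in\operatorname{supp}S$.

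Given $\eta>0$, choose $m$ with $\sum_{i>m}2\delta_i^2\le\eta^2$. The first $m$ estimates extend $s$ to one of finitely many pasts $s'$. Each has its cells in $\operatorname{supp}S$, so it is allowed by some finite sequence from $S$.

Continue that sequence with $n_i$ independent draws from each mixture $q_i$, for $i>m$. For every cell of $\operatorname{supp}S$, the chances $u_t(c)$ are independent, bounded, and have means with infinite sum. So the result is almost surely an $S$-world.

In each such world, the conditional chance of $Q(S)$ given $s'$ tends to 1. By dominated convergence, the same holds when $s'$ is followed by the mixtures $q_i$ themselves. By (1) and proposition 6, replacing the $q_i$ by the $p_i$ changes each chance by at most $\eta$. $\square$

**Proposition 5** *Let the method be consistent, let $r(\Gamma,F,T)\ge k$, and let $\eta>0$. Let $\Sigma$ be a finite set of pasts of equal length with cells in $F$. Then there exist $S\in\Gamma$, a finite sequence $\mathbf q$ of mixtures of $S$, and theories $T_1,\dots,T_k$ such that:*

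1. *consecutive terms of $T,T_1,\dots,T_k$ differ;*
2. *for each $s\in\Sigma$, the method produces $T_1,\dots,T_k$ in order with $P_{s,\mathbf q}$-chance at least $1-\eta$.*

*The $T_i$ are the theories of the laws chosen to witness the recursion for $r$.*

**Proof.** Use induction on $k$. For $k=0$, take any $S\in\Gamma$ and the empty sequence.

For $k+1$, let $S'$ and $(p_i,\delta_i)$ witness the recursion. Pass to a subsequence with $\sum2\delta_i^2\le(\eta/3)^2$. By monotonicity it is still a witness.

By proposition 4 there is $n$ such that, after each $s\in\Sigma$, the schedule of the first $n$ estimates ends with the answer $T_1=Q(S')$ with chance at least $1-\eta/3$. Let $\Sigma'$ be the finite set of resulting pasts. Their cells lie in $\operatorname{supp}S'$.

Apply the induction hypothesis to $\Sigma'$, with tolerance $\eta/3$, and to the triple

$$\Big(\Gamma\cap\bigcap_{i\le n}[p_i,\delta_i],\ \operatorname{supp}S',\ T_1\Big).$$

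This gives $S$ and $\mathbf q'$. The finite schedule followed by $\mathbf q'$ elicits all $k+1$ theories with chance at least $1-2\eta/3$.

Since $S$ fits the first $n$ estimates, each $p_i$ in that schedule can be replaced by a mixture of $S$ satisfying (1). By proposition 6, the chance falls by at most $\eta/3$. $\square$

## 9 Basic Lemmas

**Proposition 6** *If $\sum_tH(p_t,q_t)^2\le\eta^2$, then $P_{s,\mathbf p}$ and $P_{s,\mathbf q}$ differ by at most $\eta$ on any event concerning finitely many stages.*

**Proof.** Fix the seed. Whatever treatment is chosen at stage $t$, the affinity $\sum_y\sqrt{p_t(a,y)q_t(a,y)}$ is at least $1-H(p_t,q_t)^2/2$. Sum over outcomes from the last stage backward. The affinity $\alpha$ of the two distributions of histories is at least the product of these bounds, so $\alpha\ge1-\eta^2/2$. Their total variation distance is at most $\sqrt{1-\alpha^2}\le\sqrt{2(1-\alpha)}\le\eta$. Average over seeds. $\square$

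**Proposition 7** *Let $p,q$ be types. Let $x(a,\cdot)=\alpha_a\,p(a,\cdot)$ and $z=\beta q$, where $\alpha_a,\beta\ge0$. Then $\sqrt\beta\,H(p,q)\le2\|\sqrt x-\sqrt z\|_2$.*

**Proof.** For unit vectors $v,w$ and numbers $g,h\ge0$,

$$h\|v-w\|\le|g-h|+\|gv-hw\|\le2\|gv-hw\|.$$

Apply this to $v=\sqrt{p(a,\cdot)}$ and $w=\sqrt{q(a,\cdot)}$, with $g=\sqrt{\alpha_a}$ and $h=\sqrt\beta$. $\square$

**Proof of proposition 1.** Put $F=\operatorname{supp}S'$.

Suppose that both laws fit a presentation $(p_i,\delta_i)$ of $S'$, by means of mixtures $x_i$ of $S'$ and $z_i$ of $S$. On $F$, both $x_i/p_i$ and $z_i/p_i$ tend to 1. Outside $F$, the vector $x_i$ vanishes and $z_i$ has total mass at most $|A|\delta_i^2\mu(p_i)$.

Fix a proper subset $G$ of $F$. Restrict the three vectors to the cells outside $G$, and divide them by $\sum_{c\in F\setminus G}p_i(c)$, which is at least $\mu(p_i)$. Along a subsequence, they converge to a common non-zero limit. The restricted cones are finitely generated, hence closed, so the limit lies in both.

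Conversely, assume the condition. Start with $G_0=\emptyset$. While $G_{j-1}\ne F$, choose $x_j,z_j$ for $G_{j-1}$, and let $G_j=G_{j-1}\cup\operatorname{supp}x_j$. The process ends with some $G_k=F$. Both $x_j$ and $z_j$ vanish outside $G_j$, and they are equal and positive on $G_j\setminus G_{j-1}$.

For large $t$, set $w_k=1$ and $w_j=t\,w_{j+1}^2$. Let

$$x=\sum_jw_jx_j,\qquad z=\sum_jw_jz_j .$$

On $G_j\setminus G_{j-1}$, the entries of $x$ are at least a positive constant times $w_j$. They differ from those of $z$ by $O(w_{j+1})$, or not at all if $j=k$. Hence $\|\sqrt x-\sqrt z\|_2^2=O(1/t)$, while $\min_Fx$ stays bounded away from zero.

Write $x=\beta p$ and $z=\alpha q$, where $p$ and $q$ are mixtures of $S'$ and $S$. By proposition 7, with the roles of $x$ and $z$ exchanged,

$$\frac{H(p,q)^2}{\mu(p)}\le\frac{4\|\sqrt x-\sqrt z\|_2^2}{\min_Fx}\longrightarrow0 .$$

Letting $t\to\infty$ gives a presentation of $S'$ that $S$ fits. $\square$

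## References

Ahlswede, R. (1978). Elimination of correlation in random codes for arbitrarily varying channels. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 44.

Blackwell, D., L. Breiman, and A. Thomasian (1960). The capacities of certain channel classes under random coding. *Annals of Mathematical Statistics* 31.

Dembo, A., and Y. Peres (1994). A topological criterion for hypothesis testing. *Annals of Statistics* 22.

Fisher, R. A. (1935). *The Design of Experiments*. Oliver and Boyd.

Genin, K. (2018). *The Topology of Statistical Inquiry*. Ph.D. thesis, Carnegie Mellon University.

Genin, K., and K. Kelly (2017). The topology of statistical verifiability. *Proceedings of TARK*. arXiv:1707.09378.

Kadane, J., and T. Seidenfeld (1990). Randomization in a Bayesian perspective. *Journal of Statistical Planning and Inference* 25.

Kakutani, S. (1948). On equivalence of infinite product measures. *Annals of Mathematics* 49.

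Kelly, K., and C. Mayo-Wilson (2008). Ockham efficiency theorem for empirical methods conceived as empirically-driven, countable-state stochastic processes. Manuscript. Revised as "Ockham efficiency theorem for stochastic empirical methods," *Journal of Philosophical Logic* 39 (2010).

Kelly, K., and C. Mayo-Wilson (2010). Causal conclusions that flip repeatedly and their justification. *Proceedings of UAI*. arXiv:1203.3488.

Luo, W., and O. Schulte (2006). Mind change efficient learning. *Information and Computation* 204.

Modak, E., N. Sangwan, M. Bakshi, B. Dey, and V. Prabhakaran (2023). Hypothesis testing for adversarial channels: Chernoff–Stein exponents. *Proceedings of ISIT*.

Naor, J., and M. Naor (1993). Small-bias probability spaces: efficient constructions and applications. *SIAM Journal on Computing* 22.

Worrall, J. (2007). Why there's no cause to randomize. *British Journal for the Philosophy of Science* 58.

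Wu, C.-F. (1981). On the robustness and efficiency of some randomized designs. *Annals of Statistics* 9.
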